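\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=32mm]{geometry}
\title{A short proof that SONC polynomials do not approximate all non-negative polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vx}{\mathbf{x}}

\newtheorem*{thm*}{Theorem}
\newtheorem*{claim*}{Claim}
\newtheorem*{rem*}{Remark}

\begin{document}
\maketitle

\begin{abstract}
	Averkov proved that, on a compact set with non-empty interior, some non-negative polynomials are not uniform limits of sums of non-negative circuit polynomials (SONC polynomials). We derive this theorem by expanding the cubic $(y-1)(y-b)^2$. The same argument determines all numbers of variables and all degrees for which such polynomials exist.
\end{abstract}

\section{Introduction}

Let $n \in \Z_{\ge 1}$ and $\R[\vx] := \R[x_1,\ldots,x_n]$, and write $\vx^\alpha := x_1^{\alpha_1} \cdots x_n^{\alpha_n}$ for $\alpha \in \Z_{\ge 0}^n$. A \emph{circuit polynomial} is a polynomial
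\begin{equation} \label{circuit}
	g = \sum_{\alpha \in A \cup \{\beta\}} c_\alpha \vx^\alpha \in \R[\vx],
\end{equation}
where $A \subseteq 2\Z_{\ge 0}^n$ is affinely independent, $c_\alpha > 0$ for all $\alpha \in A$, and $\beta \in \Z_{\ge 0}^n$ lies in the relative interior of the convex hull of $A$. The case $A = \{\beta\}$ is allowed. We denote by $P_n$ the cone of polynomials that are non-negative on $\R^n$, and by $C_n$ the cone of finite sums of circuit polynomials belonging to $P_n$. The elements of $C_n$, whose degrees are not restricted, are the \emph{SONC polynomials} of Iliman and de~Wolff \cite{IdW}. For a compact set $K \subseteq \R^n$ with non-empty interior, put $\|f\|_K := \max_{x \in K} |f(x)|$.

Katth\"an, Naumann and Theobald \cite[Sect.~5]{KNT} raised the question of whether every non-negative polynomial is a uniform limit of SONC polynomials. Averkov \cite{Av} answered it in the negative by proving the following theorem for $d \ge 3$, and asked for which pairs $(n,d)$ its conclusion holds. We give a simpler proof, which also covers all remaining pairs for which the conclusion is true.

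\begin{thm*}
	Let $n,d \in \Z_{\ge 1}$ with $(n,d) \ne (1,1)$, and let $K \subseteq \R^n$ be compact with non-empty interior. Then there is a polynomial $q \in \R[\vx]$ of degree $d$ whose square $f := q^2 \in P_n$, of degree $2d$, satisfies
	\[
		\inf_{g \in C_n} \|f-g\|_K > 0.
	\]
\end{thm*}

The plan of the proof is due to Averkov \cite{Av}: find a linear inequality between the values of SONC polynomials along a geometric progression, and violate it by a square with prescribed zeros. In \cite{Av}, the only earlier proof we know, the inequality is obtained from the log-convexity of $1 - e^t + e^{2t} + e^{3t}$ on $\R_{\ge 0}$, the weighted inequality of arithmetic and geometric means, and the circuit-number criterion \cite[Thm.~3.8]{IdW}. We use a different inequality, which follows from a single polynomial identity and needs none of these ingredients.

Besides non-negativity, we use only that all terms of \eqref{circuit}, with at most one exception, are non-negative. This is the point of view of SAGE certificates \cite{CS,MCW}. Removing the exceptional term by a multiplier that vanishes at its exponent is a device familiar from proofs of Descartes' rule of signs; see \cite[Part~V, Ch.~1]{PS}.

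\section{Proof}

For $a \in \R^n$ and $u \in \R_{\ge 1}^n$, consider the points
\[
	p_j := (a_1 u_1^j, \ldots, a_n u_n^j) \qquad (j = 0,1,2,3).
\]

\begin{claim*}
	Every $g \in C_n$ satisfies $g(p_0) \le 3 g(p_1) + g(p_3)$.
\end{claim*}

\begin{proof}[Proof of Claim]
	The inequality is linear in $g$, so we may assume that $g \in P_n$ has the form \eqref{circuit}. Then $g(p_j) = \sum_\alpha c_\alpha a^\alpha (u^\alpha)^j$. Put $b := u^\beta \ge 1$. Substituting $y = u^\alpha$ into
	\[
		y^3 - (2b+1) y^2 + (b^2+2b) y - b^2 = (y-1)(y-b)^2,
	\]
	multiplying by $c_\alpha a^\alpha$ and summing over $\alpha$ gives
	\[
		g(p_3) - (2b+1) g(p_2) + (b^2+2b) g(p_1) - b^2 g(p_0) = \sum_\alpha c_\alpha a^\alpha (u^\alpha - 1)(u^\alpha - b)^2 \ge 0.
	\]
	Indeed, the summand with $\alpha = \beta$ is zero, and in every other summand $c_\alpha > 0$, $u^\alpha \ge 1$, and $a^\alpha \ge 0$ because $\alpha$ is even. As $g \ge 0$ and $b \ge 1$, we may drop the term with $g(p_2)$ and divide by $b^2$ to get
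	\[
		g(p_0) \le \Bigl(1 + \frac{2}{b}\Bigr) g(p_1) + \frac{1}{b^2} \, g(p_3) \le 3 g(p_1) + g(p_3). \qedhere
	\]
\end{proof}

Now let $a$ be an interior point of $K$ with no zero coordinate, and let $u := (s,s^2,\ldots,s^n)$, where $s > 1$ is so close to $1$ that $p_0, p_1, p_3 \in K$. For $d \ge 2$, the polynomial
\[
	q := (x_1 - a_1 s)(x_1 - a_1 s^3)^{d-1}
\]
has degree $d$ and vanishes at $p_1$ and $p_3$, but not at $p_0$. Let $f := q^2$, $g \in C_n$ and $\varepsilon := \|f-g\|_K$. Then $g(p_1) \le \varepsilon$ and $g(p_3) \le \varepsilon$, so the Claim yields
\[
	f(p_0) - \varepsilon \le g(p_0) \le 3 g(p_1) + g(p_3) \le 4 \varepsilon.
\]
Hence $\|f-g\|_K \ge f(p_0)/5 > 0$ for all $g \in C_n$. This proves the theorem for $d \ge 2$, and in particular the theorem of \cite{Av}.

For $d = 1$ and $n \ge 2$, take instead $q := x_2/a_2 - (s+s^3) x_1/a_1 + s^4$. Since $q(p_j) = (s^j - s)(s^j - s^3)$, this $q$ also vanishes at $p_1$ and $p_3$ but not at $p_0$, and the same estimate applies. \qed

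\begin{rem*}
	The pair $(n,d) = (1,1)$ has to be excluded. Let $f = c_2 x_1^2 + c_1 x_1 + c_0 \in P_1$ with $c_2 > 0$. If $c_0 > 0$, then $f$ is a circuit polynomial with $A = \{0,2\}$ and $\beta = 1$. If $c_0 = 0$, then $c_1 = 0$, and $f$ is a circuit polynomial with $A = \{\beta\} = \{2\}$. In both cases $f \in C_1$. Non-negative constants are SONC as well, so the theorem gives the complete list of pairs $(n,d)$ asked for in \cite{Av}.
\end{rem*}

\begin{thebibliography}{9}

\bibitem{Av}
G.~Averkov.
A remark on the approximation of non-negative polynomials by SONC polynomials.
arXiv:2108.02194, 2021.

\bibitem{CS}
V.~Chandrasekaran and P.~Shah.
Relative entropy relaxations for signomial optimization.
\emph{SIAM Journal on Optimization}, 26(2):1147--1173, 2016.

\bibitem{IdW}
S.~Iliman and T.~de~Wolff.
Amoebas, nonnegative polynomials and sums of squares supported on circuits.
\emph{Research in the Mathematical Sciences}, 3(1):1--35, 2016.

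\bibitem{KNT}
L.~Katth\"an, H.~Naumann, and T.~Theobald.
A unified framework of SAGE and SONC polynomials and its duality theory.
\emph{Mathematics of Computation}, 90(329):1297--1322, 2021.

\bibitem{MCW}
R.~Murray, V.~Chandrasekaran, and A.~Wierman.
Newton polytopes and relative entropy optimization.
\emph{Foundations of Computational Mathematics}, 21:1703--1737, 2021.

\bibitem{PS}
G.~P\'olya and G.~Szeg\H{o}.
\emph{Problems and Theorems in Analysis II}.
Springer, 1976.

\end{thebibliography}

\end{document}
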